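# Doubling Batches Can Destabilize Network Revenue Management with Reusable Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dynamic pricing in networks of single-server first-in-first-out (FIFO) resources, where customers keep the routes they buy and pay on completion. Jia, Shi and Shen (2022) control the transients caused by price changes by doubling the length of each pricing batch. We show that doubling can instead amplify these transients.

For every batch growth ratio, we construct a fixed network with two prices whose alternation creates a linear backlog with positive probability. Under either price the network consists of disjoint, stable tandem lines with a common load close to one. The two prices order the resources differently.

Unrolling the network gives, for each large horizon $T$, an instance with $O(\log T)$ resources and products that meets every assumption of Jia et al. Their UCB algorithm has regret $\Omega(T)$ on it, although it posts only optimal prices after its warm-up, with high probability.

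We also prove matching thresholds. In particular, $o(\log T)$ price changes leave an expected backlog of $T^{o(1)}$ in every fixed network that is a stable acyclic Jackson network under each price. No positive multiple of $\log T$ has this guarantee.

## 1 Introduction

Network revenue management with reusable resources couples a pricing problem with a queueing network. Jia, Shi and Shen (2022), henceforth JSS, initiated the study of demand learning in this setting. Their algorithm RNRM-UCB holds each price for a batch of periods and doubles the batch length each time. They state a regret bound of $\tilde O(J\sqrt{XT})$ for $J$ products and $X$ candidate prices, in which price changes contribute only a polylogarithmic term. In this paper, we determine how far this treatment of price changes can be extended.

### 1.1 Problem Description

Each product is a route through the resources, and each price vector induces a stable Jackson network. After a price change, earlier customers continue along their old routes and compete with new arrivals. The customers who remain unserved at the horizon account for the *loss of nonstationarity*.

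JSS assume that all routes respect one order of the resources. They use $O(\log T)$ batches, each lasting at least $(\log T)^2$ periods. We ask whether the common order can be dropped, whether the batches can be shortened, and how the loss depends on the size of the network.

### 1.2 Main Results and Contributions

All results concern single-server FIFO resources. Our examples have identical unit-rate servers and a constant load close to one.

**(Instability.)** Without a common order, geometrically growing batches can produce a linear backlog in a fixed network, however large the growth ratio (Theorem 1). Two prices suffice, and they have the same stationary queue-length distribution. The schedule need not be tuned to the queues. As a consequence, UCB with the usual doubling rule has linear regret on a fixed instance (Corollary 1).

**(Regret.)** With a common order, RNRM-UCB has regret $\Omega(T)$ on instances with $O(\log T)$ resources and products and $O(\log\log T)$ prices (Theorem 2). The factor hidden in $\tilde O(J\sqrt{XT})$ must therefore be exponential in the number of resources. This does not contradict that bound when the network is fixed and $T\to\infty$.

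**(Thresholds.)** Theorem 3 shows that the examples are extremal in four respects. Here "safe" means a subpolynomial backlog on every instance satisfying the assumptions in Section 2.

| Quantity | Safe | Not always safe |
|---|---|---|
| Number of changes | $o(\log T)$ | $a\log T$, for any $a>0$ |
| Minimum time between changes | $\omega(\log T)$ | $a\log T$, for any $a>0$ |
| Ratios of successive change times, if bounded away from 1 | unbounded | bounded |
| Number of resources, given a common order and fixed spare capacity | $o(\log T)$ | $\Theta(\log T)$ |

### 1.3 Literature Review

**Instability of FIFO Networks.** Bramson (1994) and Seidman (1994) found unstable FIFO networks with class-dependent service times. With constant Poisson demand and class-independent exponential service, subcritical FIFO networks are stable (Kelly 1979). In particular, every fixed mixture of our two demand patterns is stable.

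The closest work is in adversarial queueing. Andrews et al. (2001) proved FIFO unstable, and Lotker et al. (2004) and Bhattacharjee et al. (2005) lowered the required load. Andrews (2004) treated fixed sessions. We borrow from this literature the devices of slowing a flow with one-hop cross traffic and of chaining amplifiers.

Those constructions also have geometrically growing phases, and they reach much lower loads than ours. However, the adversary tunes the phases to the backlog and chooses among many injection patterns. Here the schedule is prescribed and may grow at an arbitrarily large ratio. There are only two Poisson demand patterns, and neither has two routes sharing a server.

**Transient Analysis and Switching.** Anselmi and Gaujal (2014) and Bušić et al. (2015) bound coupling times of Jackson networks with fixed parameters. For finitely many stable linear systems, a sufficiently large constant time between switches guarantees stability (see Hespanha and Morse 1999). Theorem 1 shows that the analogue fails here. Lawley et al. (2014) exhibit randomly switched linear systems that are unstable at intermediate switching rates.

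**Learning in Queues and Batched Bandits.** Freund et al. (2023) study congestion caused by learning unknown parameters, and Chen et al. (2026) prove a statistical lower bound for queueing-aware pricing. Our loss arises from switching between two optimal prices. Geometric epochs go back at least to UCB2 (Auer et al. 2002). Policies with $O(\log\log T)$ switches (Cesa-Bianchi et al. 2013) lie on the safe side of Theorem 3.

## 2 Problem Formulation

There are $I$ resources, each a single FIFO server with unlimited waiting room. Each of $J$ products is a sequence of distinct resources. The system starts empty. At integer times, the firm selects one of $X$ price vectors using the history so far.

While $\mathbf x$ is posted, customers for the products arrive as independent Poisson processes with rates $\alpha_j(\mathbf x)$. Resource $i$ serves at exponential rate $\mu_i(\mathbf x)\le1$. Let $\lambda_i(\mathbf x)$ be the total demand rate of the products that use $i$. A product is *on* if its demand is positive, and then its price lies in $[0,1]$.

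**Assumption 1.** *(Product-form demand.) Under each price, the route of an arriving customer is a Markov chain with routing matrix $P(\mathbf x)$.*

**Assumption 2.** *(Stability.) There is $\eta>0$ with $\mu_i(\mathbf x)-\lambda_i(\mathbf x)\ge\eta$ for all $i$ and $\mathbf x$.*

**Assumption 3.** *(Acyclicity under each price.) For each price, some order of the resources is respected by all products that are on.*

**Assumption 4.** *(Common order.) One order is respected by all products.*

Assumptions 1–3 hold throughout. Assumption 4, which is Assumption 2 of JSS, is imposed only where stated. The *backlog* $Q(t)$ is the number of customers in the system at time $t$.

## 3 Regret, Backlog, and Static Price Benchmark

A customer pays the price quoted on arrival when her service is complete. This follows the accounting in Proposition 1 of JSS, which excludes revenue collected after $T$. Our backlog bounds do not depend on this convention.

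Let $Y^\pi$ be the expected revenue of policy $\pi$ by time $T$. Its regret is $Y^*-Y^\pi$, where $Y^*$ is the optimum with known demand. Write $R(\mathbf x)=\sum_jx_j\alpha_j(\mathbf x)$, and call a price *optimal* if it maximizes $R$. Let $\mathcal L^\pi(T)\le\mathbb EQ(T)$ be the expected amount owed by the customers present at $T$.

**Proposition 1.** *Every policy satisfies $\mathrm{Regret}(\pi,T)\ge\mathcal L^\pi(T)-I/\eta$.*

*Proof.* We have $Y^\pi=\mathbb E\int_0^TR(\mathbf x_t)\,dt-\mathcal L^\pi(T)$. A Jackson network started empty is stochastically dominated by its stationary version, whose mean population is $\sum_i\lambda_i/(\mu_i-\lambda_i)\le I/\eta$. Posting one optimal price therefore earns at least $T\max R-I/\eta$. ∎

## 4 Amplifier Networks

Fix an integer $r\ge2$ and set

$$G=r^3,\quad g=4G+2,\quad B=2^g(G+1)+1,\quad p_\ell=g(9B)^{\ell-1}\ \ (1\le\ell\le g),\quad n=p_g.$$

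Choose any $0<\gamma\le1/(2nBr)$, and put $\varepsilon=\gamma/(4nG)$ and $\rho=1-\varepsilon/2$. We have not optimized these constants.

A *stage* consists of unit-rate servers numbered $1,\dots,n$, of which $p_1,\dots,p_g$ are *marked*. The last server of stage $s$ is its *junction* $u_s$. There are two kinds of products:

- The **main product** $M_s$ visits the marked servers of stage $s-1$ in order, and then every server of stage $s$ in order. Its color is $s \bmod 2$.
- Each unmarked server of stage $s$ has a **local product** that visits only this server. Its color is $s+1 \bmod 2$.

Under *pattern* $0$ or $1$, each product of that color arrives at rate $\rho$ and all others are off. Every server is used by exactly one product of each color. Each pattern therefore splits the servers into disjoint tandem lines. Under both patterns, the stationary queue lengths are independent and geometric with mean $\rho/(1-\rho)$.

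### 4.1 The Ring

The *ring* has two stages, with indices read modulo 2. It has one price vector per pattern, which charges 1 for every product that is on. By symmetry, both prices are optimal. The ring satisfies Assumptions 1–3.

### 4.2 The Chain

The *chain* has full stages $1,\dots,S$, preceded by a stage $0$ that consists of a single marked server $u_0$. Product $M_0$ visits only $u_0$, and $M_{S+1}$ visits only the marked servers of stage $S$. The chain also satisfies Assumption 4.

**Definition 1.** *A price path is $r$-geometric from $t_0$ if there are times $t_1<t_2<\cdots$ with*

$$t_0\le t_1\le rt_0,\qquad 1+1/r\le t_{j+1}/t_j\le r\quad(j\ge1),$$

*such that the pattern is constant on each $[t_j,t_{j+1})$ and alternates between successive intervals.*

## 5 Performance Analysis

### 5.1 Amplification and Recovery

Let $E_i(t)$ count the customers who enter the system by time $t$ with server $i$ on their route. Let $S_i$ be the Poisson clock of potential service completions at $i$. Let $N_i(t)$ count the customers in the system who still need service at $i$, wherever they currently are.

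In the ring and the chain, $E_i$ has intensity $\rho$ under both patterns. It is therefore a Poisson process under every policy. Define the event

$$\mathcal E(t_0)=\bigl\{\,|E_i(t)-t|,\ |S_i(t)-t|\le\varepsilon\max(t,t_0)\ \text{ for all } i \text{ and } t\ge0\,\bigr\}.$$

Applying the exponential maximal inequality on $[0,2^mt_0]$ for $m\ge0$ gives

$$\mathbb P(\mathcal E(t_0))\ge1-C_\varepsilon Ie^{-c_\varepsilon t_0}.\tag{1}$$

To create an initial backlog, we allow two disturbances before $t_1$. Ticks of $S_{u_0}$ may be ignored. In the chain, customers of $M_0$ may also be delayed on their way to $u_0$, provided that they reach it by $t_1$. They count in $E_{u_0}$ and $N_{u_0}$ from the time they enter the system.

**Proposition 2.** *(Amplification.) Suppose that $\mathcal E(t_0)$ holds, the path is $r$-geometric from $t_0$, and $N_{u_s}$ reaches $\gamma t_j$ by time $t_j$, where $j\ge1$.*

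*(a) We have $Q(t)\ge\gamma t/(2G)$ for all $t\in[t_j,Gt_j]$.*

*(b) For some junction $u$, the count $N_u$ reaches $\gamma t_{j+3}$ by time $t_{j+3}$. In the chain we require $s<S$, and $u$ can be taken with index at most $s+1$.*

*Proof Sketch.* Since the load is nearly one, no $N_i$ can fall much. After a change, local traffic traps the old main customers between consecutive marked servers. The later marked server is then needed both by these customers and by the new main customers held upstream. The same old customers are counted again at each marked server. The full proof is in Appendix A. □

A single change, by contrast, has a limited effect in every network.

**Proposition 3.** *(Recovery.) There is $K\ge1$, bounded by a polynomial in $I$ and $1/\eta$, such that the following holds for every policy and integer $T\ge2$, with probability at least $1-T^{-2}$. Whenever the price is constant on $[t',t)$, with $t'$ an integer and $t\le T$,*

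$$Q(t)\le K\bigl(Q(t')+\log T\bigr),\tag{2}$$

$$Q(t)\le K\log T\qquad\text{if } t-t'\ge K\bigl(Q(t')+\log T\bigr).\tag{3}$$

The proof is in Appendix A.

### 5.2 Lower Bounds for Geometric Batches

**Theorem 1.** *For every integer $r\ge2$ and every $\delta>0$, there are a ring and constants $c,C>0$ with the following property. For every policy that uses only arrival data and every $t_0>0$,*

$$\mathbb P\bigl(Q(t)\ge ct\ \text{ for all } t\ge rt_0\bigr)\ \ge\ e^{-\delta t_0}\Bigl[\mathbb P(\text{the path is $r$-geometric from } t_0)-Ce^{-ct_0}\Bigr].$$

*Proof Sketch.* One long service creates the initial backlog, and Proposition 2 sustains it. The full proofs for this subsection are in Appendix B. □

*Doubling UCB* first posts each price for one period. Let $h_{\mathbf x}$ be the time spent so far at $\mathbf x$, and let $\hat R(\mathbf x)$ be the quoted revenue per unit of that time. At each decision time $t$, the policy maximizes $\hat R(\mathbf x)+\sqrt{a\log t/h_{\mathbf x}}$, where $a>0$ is fixed. It holds the chosen price until $h_{\mathbf x}$ doubles.

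**Corollary 1.** *On a fixed ring with $r=3$, doubling UCB has regret $\Omega(T)$.*

We next recall RNRM-UCB. Put $\Lambda=\log(J^{1/4}T)$ and $\tau=(\log T)^2$. Let $L$ be the number of layers as defined by JSS; we use only that $1\le L\le I$.

The *Warm-up Phase* posts the candidate prices in their listed order. Each is held until every product that is on has had $8\Lambda$ arrivals. In the *Learning Phase*, batch $m=1,2,\dots$ lasts $2^mL\tau$ periods and posts a maximizer of

$$U(\mathbf x)=\sum_{j\text{ on}}\frac{x_j}{\bar d_j(\mathbf x)}\Bigl(1+\sqrt{32\Lambda/n_j(\mathbf x)}\Bigr).$$

Here $n_j(\mathbf x)$ and $\bar d_j(\mathbf x)$ are the number and mean of the interarrival times of product $j$, measured while $\mathbf x$ is posted.

**Theorem 2.** *There are absolute constants $\rho<1$ and $c,C>0$ such that, for every large $T$, there is an instance with a suitably ordered price list for which:*

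*(a) Assumptions 1–6 of JSS hold, $I,J\le C\log T$, and $X\le C\log\log T$. All service rates are 1, all loads are $0$ or $\rho$, and all positive demand rates are at least $c/(\log T)^2$.*

*(b) With probability $1-o(1)$, RNRM-UCB posts only optimal prices in its Learning Phase and has $Q(T)\ge cT$.*

*(c) The regret of RNRM-UCB is at least $cT$.*

*Proof Sketch.* We use a chain with $O(\log T)$ stages. The warm-up builds a backlog comparable to the first batch. The confidence radii then force the algorithm to alternate between two optimal prices, and Proposition 2 applies until the horizon. □

### 5.3 Matching Thresholds

**Theorem 3.** *In (a)–(c), the instance is fixed as time grows.*

*(a) (Number of changes.) On every instance, policies with $o(\log T)$ changes have $\mathbb EQ(T)\le T^{o(1)}$. For every $a>0$, some ring and some deterministic schedule with at most $a\log T$ changes have $\mathbb EQ(T)=\Omega(T)$.*

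*(b) (Spacing.) If changes are at least $K(K+1)\log T$ apart, then $\mathbb EQ(T)\le K(K+1)\log T+O(I)$. For all $a,\delta>0$, some ring has $\mathbb EQ(T)=\Omega(T^{1-\delta})$ when prices alternate at the times $2^{j-1}\lceil a\log T\rceil$.*

*(c) (Growth.) Fix change times $t_1<t_2<\cdots$ with $\liminf t_{j+1}/t_j>1$. If the ratios are unbounded, then $Q(t)=O(\log t)$ almost surely, for every instance and choice of prices. If they are bounded, then alternation on some ring gives $\mathbb EQ(t)=\Omega(t)$.*

*(d) (Size.) Under Assumption 4, every policy has $\mathbb EQ(T)=O\bigl(2^I\eta^{-1}\log(2IT)\bigr)$.*

Part (d) is the classical induction for acyclic networks (see Borodin et al. 2001). We include it because it shows that the number of resources in Theorem 2 has the smallest possible order. The proof of Theorem 3 is in Appendix C.

## 6 Conclusion

A price change can multiply the backlog by an arbitrarily large constant, so geometric batches need not outgrow it. Two safeguards work on every fixed instance: making $o(\log T)$ changes, or holding every price for $K(K+1)\log T$ periods, including during the warm-up. Neither needs a common order of the resources.

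Our examples require a load close to one. We do not know whether a prescribed doubling schedule can destabilize a fixed network at arbitrarily low load. We also make no claim about the Thompson sampling algorithm of JSS.

## A Technical Results in Section 5.1

### Proof of Proposition 2

Put $V=\gamma t_j$ and $\Xi=V/n\le V/6$. On $[0,Gt_j]$, every $E_i$ and $S_i$ stays within $\varepsilon Gt_j=\Xi/4$ of the identity. Each increment is therefore within $\Xi/2$ of the length of its interval. For $t'\le t$ in this range, we obtain three facts.

- **(F1)** $N_i(t)\ge N_i(t')-\Xi$.
- **(F2)** If $i$ is not a junction and is busy throughout $[t',t]$, then $N_i(t)\le N_i(t'-)+\Xi$.
- **(F3)** A customer present at $i$ at time $t'\ge t_1$ leaves it by $t'+N_i(t')+\Xi$, provided that this time is in range.

The last fact uses FIFO. The permitted disturbances affect none of the three.

By (F1), $Q(t)\ge N_{u_s}(t)\ge V/2$ on $[t_j,Gt_j]$, which proves (a).

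For (b), note that $t_{j+3}\le Gt_j$. Suppose, for a contradiction, that $N_u<GV$ throughout $[0,t_{j+3}]$ for every junction $u$ of index at most $s+1$. In the ring, suppose this for both junctions.

**Step 1: No customer waits long at one server.** Consider a full stage of index at most $s+1$, and call the preceding junction its server $0$. Let $\bar N_i$ be the maximum of $N_0,\dots,N_i$ over $[0,t_{j+3}]$.

When an unmarked server $i$ is empty, every customer who needs it also needs $i-1$. When a marked server is empty, every customer who needs it also needs the preceding server or the preceding marked server. Apply (F2) from the start of each busy period. For $1\le i<n$, this gives

$$\bar N_i\le\bar N_{i-1}+\Xi\quad(i\text{ unmarked}),\qquad \bar N_i\le2\bar N_{i-1}+\Xi\quad(i\text{ marked}).$$

All counts in these stages are thus at most $2^g(GV+n\Xi)=(B-1)V$. By (F3), between $t_j$ and $t_{j+3}$ a customer spends at most $BV$ at any one of these servers.

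Every route has at most $g+n\le2n$ servers. Each of the three intervals between $t_j$ and $t_{j+3}$ has length at least $t_j/r\ge2nBV$.

**Step 2: A group of old customers is about to enter stage $s+1$.** Choose $j'\in\{j,j+1\}$ such that $M_{s+1}$ is on during $[t_{j'},t_{j'+1})$. Then $M_s$ is off during this interval, and by Step 1 all its customers have left by $t_{j'+1}$.

Only $M_s$ and $M_{s+1}$ use $u_s$. By (F1), there are therefore $\nu\ge V-\Xi$ customers of $M_{s+1}$ who have not passed $u_s$ at time $t_{j'+1}$. They share a route, so they keep their order. Tag the $\lceil\nu/2\rceil$-th of them, and note that

$$\nu/2-\Xi\ge V/2-3\Xi/2\ge V/4.\tag{4}$$

From now on, measure time from $t_{j'+1}$, work on $[0,2nBV]$, and let server numbers refer to stage $s+1$. During this time $M_{s+1}$ is off, while $M_{s+2}$ and the local products of the stage are on.

**Step 3: The tagged customer moves slowly.** Suppose that she reaches an unmarked server $i$ at time $a$ and leaves it at time $d$. By FIFO, during $(0,d]$ this server completes every local customer who arrived in $(0,a]$. It also completes the first $\lceil\nu/2\rceil$ members of her group.

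The local arrivals are exactly the increments of $E_i$. Hence

$$d+\Xi/2\ge(a-\Xi/2)+\nu/2,$$

and (4) gives $d-a\ge V/4$.

**Step 4: The count grows at each marked server.** Put $\sigma_\ell=(g+p_\ell)BV\le2nBV$. By Step 1, all customers of $M_{s+1}$ have passed $p_\ell$ by time $\sigma_\ell$. For $\ell<g$, the tagged customer has not yet passed $p_{\ell+1}$. Indeed, by Step 3 this would take at least

$$(p_{\ell+1}-g)V/4>2p_\ell BV\ge\sigma_\ell.$$

At time $\sigma_\ell$, two disjoint sets of customers therefore need $p_{\ell+1}$. The first consists of the tagged customer and the members of her group behind her, at least $\nu/2$ in all. The second consists of the $N_{p_\ell}(\sigma_\ell)$ customers who still need $p_\ell$, all of whom belong to $M_{s+2}$. By (F1) and (4),

$$N_{p_{\ell+1}}(\sigma_{\ell+1})\ge N_{p_\ell}(\sigma_\ell)+\nu/2-\Xi\ge N_{p_\ell}(\sigma_\ell)+V/4.$$

Summing over $\ell$ gives $N_{u_{s+1}}(\sigma_g)\ge(g-1)V/4>GV$, a contradiction. Some admissible junction thus reaches $GV\ge\gamma t_{j+3}$ by time $t_{j+3}$. **Q.E.D.**

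### Proof of Proposition 3

For each integer $t'<T$, condition on the history up to $t'$ and consider the continuation that keeps the current price forever. The actual system agrees with this continuation until the next change. It therefore suffices to treat a fixed price and an arbitrary initial state, with failure probability at most $T^{-3}$.

Call the $b$ initial customers *old*, and let $b(t)$ be the number of them who remain at time $t$. Number the resources in an order given by Assumption 3. Set the rows of $P$ for unused resources to zero.

**Step 1: Representation.** By Assumption 1, we may generate the routes of new customers as they move. The $m$-th new customer to leave $u$ goes to $\xi_u(m)$, where these entries are independent with law $P_{u\cdot}$ and the remaining probability means exit.

Let $A_i$ count external arrivals at $i$, and let $D_i$ count departures of new customers from $i$. In this proof, define

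$$E_i(t)=A_i(t)+\sum_u\#\{m\le E_u(t):\xi_u(m)=i\},\qquad N_i=E_i-D_i.$$

The process $E_i$ counts the visits that would occur with instantaneous service. It is Poisson with rate $\lambda_i$ and independent of the service clocks. Induction gives $N_i\ge0$, and the number of new customers at $i$ is

$$N_i-\sum_u\#\{D_u<m\le E_u:\xi_u(m)=i\}.\tag{5}$$

**Step 2: Concentration.** Put $\Xi=C(I^2+1/\eta)\log(2IT)$, with $C$ a large absolute constant. With probability at least $1-T^{-3}$, the following hold for all $i$ and $u$:

1. On every subinterval of $[0,T]$ of length $h$, the increment of $E_i-S_i$ is at most $\Xi-\eta h/2$.
2. Among the first $E_u(T)$ entries of $\xi_u$, any $m$ consecutive entries include at most $(1+1/I)P_{ui}m+\Xi/I$ copies of $i$.

For the first claim, take $\theta=\eta/4$. Since all rates are at most 1,

$$\lambda_i(e^\theta-1)+\mu_i(e^{-\theta}-1)\le-\eta\theta+2\theta^2=-\eta\theta/2.\tag{6}$$

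An increment therefore exceeds $y-\eta h/2$ with probability at most $e^{-\eta y/4}$. Take a union bound over intervals with integer endpoints, and bound the counts in unit intervals by $O(\log(2IT))$.

For the second claim, Bernstein's inequality bounds the count in one block by $(1+1/I)P_{ui}m+O(Iz)$, except with probability $e^{-z}$. With the required probability, $E_u(T)=O(T+\log(2IT))$. A union bound with $z=O(\log(2IT))$ then suffices.

**Step 3: Busy periods.** Let $v$ be the start of the busy period of $i$ that contains $t$. If $i$ is idle at $t$, take $v=t$ and read $N_u(v-)$ as $N_u(t)$. In either case no new customer is at $i$ at the instant considered. Each old customer uses $i$ at most once, so (5) and Step 2 give

$$0\le N_i(t)\le(1+1/I)\sum_uP_{ui}N_u(v-)+b(v)+2\Xi-\eta(t-v)/2.\tag{7}$$

Define $y_i=1+(1+1/I)\sum_uP_{ui}y_u$. Acyclicity gives $P^I=0$ and $\sum_m(P^m)_{ui}\le1$. Hence $y_i\le(1+1/I)^II\le3I$.

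Induction on $i$ in (7) yields $N_i\le y_i(b+2\Xi)$. Substituting back into (7) shows that every busy period within $[0,T]$ lasts at most

$$\beta=6I(b+2\Xi)/\eta.$$

All old customers have therefore left by time $I\beta$. A second induction in (7) now gives $N_i(t)\le2y_i\Xi$ for $t>(I+i)\beta$.

By (5), $Q(t)\le b(t)+\sum_iN_i(t)$. Thus $Q(t)\le b+3I^2(b+2\Xi)$ for all $t\le T$, and $Q(t)\le6I^2\Xi$ for $2I\beta<t\le T$. These are (2) and (3) for a suitable polynomial $K$. **Q.E.D.**

## B Technical Results in Section 5.2

### Proof of Theorem 1

Choose $\gamma$ in Section 4 so that also $2\gamma r\le\delta$. Condition on $S_{u_0}$ having no tick in $[0,2\gamma rt_0]\subset[0,t_0]$. This event has probability at least $e^{-\delta t_0}$. It is independent of the price path, because the policy uses only arrivals.

The conditioned system has the same law as one with an ordinary clock whose ticks in this interval are ignored. In that system, on $\mathcal E(t_0)$,

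$$N_{u_0}(2\gamma rt_0)=E_{u_0}(2\gamma rt_0)\ge(2\gamma r-\varepsilon)t_0\ge\gamma rt_0.$$

If the path is $r$-geometric from $t_0$, this is at least $\gamma t_1$. Proposition 2(b) then applies successively for $j=1,4,7,\dots$. The intervals $[t_j,Gt_j]$ for these $j$ cover $[t_1,\infty)$. Part (a) gives $Q(t)\ge\gamma t/(2G)$ on all of them, and (1) completes the proof. **Q.E.D.**

### Proof of Corollary 1

Almost surely, both values $h_{\mathbf x}$ tend to infinity, because the index of a neglected price would diverge. By the law of the iterated logarithm, each estimation error is eventually negligible relative to its bonus.

The two revenue rates are equal, and the $h_{\mathbf x}$ are powers of two at decision times. Eventually, therefore, the policy chooses the smaller $h_{\mathbf x}$ whenever they differ. The unordered pair then cycles through

$$\{h,h\}\to\{2h,h\}\to\{2h,2h\},$$

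and successive change times have ratios in $[4/3,2]$.

Thus the probability that the path is 3-geometric from $t_0$ tends to 1 as $t_0\to\infty$. Theorem 1 with a large fixed $t_0$ gives $\mathbb EQ(T)=\Omega(T)$. Every customer owes 1, so Proposition 1 gives the claim. **Q.E.D.**

### Proof of Theorem 2

**Step 1: The instance.** Take the chain with $r=7$, $\gamma=1/(2nBr)$ and $S=\lceil\log_2T\rceil$. Add one-hop products of rate $\rho$ on private servers until both patterns have the same number $J_0$ of products. Then add two components:

- A *seed product* traverses a private line of $\lceil t_0\rceil$ servers and then visits $u_0$, where $t_0=8\Lambda/\rho$. The length of this line does not affect $J$.
- Two private servers $y,y'$ carry three *timer products*, with routes $(y)$, $(y')$ and $(y,y')$.

Choose $k$ with $2^kt_0\le L\tau<2^{k+1}t_0$. Then $k\to\infty$ and $2^k=O((\log T)^2)$. List the prices as follows:

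1. Pattern 0, with $M_0$ replaced by the seed product at rate $\rho$.
2. Pattern 1, charging 1 for every product that is on.
3. Pattern 0, charging 1 for every product that is on.
4. For $i=1,\dots,k$, pattern $i\bmod2$ together with the timer products. Route $(y,y')$ has rate $2^{-i}\rho$, and the other two have rate $(1-2^{-i})\rho$.

The prices in items 1 and 4 charge distinct positive amounts of at most $1/(10J)$ per product. Products that are off carry their turn-off prices. The optimal prices are those in items 2 and 3, with revenue rate $R^*=\rho J_0$.

Under each price, routing is deterministic except at $y$, where it is Markov. All routes respect a common order, and every load is $0$ or $\rho$. This verifies Assumptions 1–4 of JSS.

With unit service rates, their Assumption 5 asks that any two loads $\lambda\ge\lambda'$ of a resource satisfy $\lambda-\lambda'\le\lambda/(3e\log(1/\lambda))$. This holds because $\rho\ge0.9$. Their Assumption 6 is $\log T\ge4$. The size and rate bounds follow from the construction, which proves (a).

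**Step 2: The warm-up.** The time needed for $8\Lambda$ arrivals is a gamma variable with shape of order $\log T$. A union bound shows that, with probability $1-o(1)$, all these times and all warm-up rate estimates are within a factor $1+o(1)$ of their nominal values.

The first three prices then last $(1+o(1))t_0$ each. Timer price $i$ ends at time $(1+o(1))(2^{i+1}+1)t_0$. The warm-up therefore ends at a time $w$ with

$$(1-o(1))L\tau\le w\le(2+o(1))L\tau.$$

Since $n_j\ge8\Lambda$, each nonoptimal price has index at most $3(1+o(1))/10$.

**Step 3: The algorithm alternates.** Suppose that an optimal price has been posted for total time $h\in[t_0/2,T]$. With probability $1-o(1)$, simultaneously for both optimal prices, all their products and all such $h$,

$$n_j=(1+o(1))\rho h,\qquad 1/\bar d_j=\rho+O(\Lambda^{1/4}h^{-1/2}).$$

To see this, apply the exponential maximal inequality on each dyadic range of $h$. Each of the $O((\log T)^2)$ combinations of a product and a range fails with probability $e^{-\Omega(\sqrt\Lambda)}$. It follows that

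$$U=R^*+(1+o(1))J_0\sqrt{32\rho\Lambda/h}.$$

The Learning Phase therefore uses only the optimal prices. It chooses the less-used one whenever their total times differ by a factor of at least $3/2$. Batch lengths double and $t_0=o(L\tau)$. By induction, the price just used always leads by this factor, so the prices alternate.

Let $t_1=(17+o(1))t_0$ be the end of the third timer price, and let $t_2,t_3,\dots$ be the later changes of pattern. Batch $m$ ends at $w+(2^{m+1}-2)L\tau$. The time $w$ is omitted from the list if batch 1 repeats the last warm-up pattern. In either case, all ratios $t_{j+1}/t_j$ lie in $[3/2,7]$. Continuing the alternation beyond $T$, we obtain a path that is 7-geometric from $16t_0$.

**Step 4: The initial backlog.** By (1), $\mathcal E(t_0)$ holds for the chain servers with probability $1-o(1)$, and it implies $\mathcal E(16t_0)$.

With probability $1-o(1)$, the first seed customer needs more than $t_0/2$ time to cross the private line. Hence

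$$N_{u_0}(t_0/2)=E_{u_0}(t_0/2)\ge t_0/3\ge\gamma t_1.$$

Also with probability $1-o(1)$, there are at most $2t_0$ seed customers, all arriving by time $2t_0$. Put $\ell=\lceil3t_0\rceil+1$. The tandem-queue recursion bounds the additional time needed to empty the line by a maximum of at most $2^\ell$ sums, each of at most $\ell$ independent unit exponentials.

Each sum exceeds $4\ell$ with probability at most $2^\ell e^{-2\ell}$. The maximum therefore exceeds $4\ell$ with probability at most $(4/e^2)^\ell=o(1)$. Thus the line is empty by $15t_0<t_1$, and it acts as the second disturbance permitted in Section 5.1.

**Step 5: Regret.** Apply Proposition 2(b) for $j=1,4,7,\dots$ as long as $t_{j+3}\le T$. Each application advances by at most one stage and more than doubles the time, so $S$ stages suffice. At the last index reached, $T\in[t_j,Gt_j]$. Part (a) of that proposition gives $Q(T)\ge\gamma T/(2G)$, which proves (b).

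With probability $1-o(1)$, only polylogarithmically many customers arrive during the warm-up. Every other customer owes 1. Proposition 1 now gives (c), after decreasing $c$. **Q.E.D.**

## C Technical Results in Section 5.3

### Proof of Theorem 3

The total arrival rate is at most $I$. By Cauchy–Schwarz, an event of probability at most $T^{-2}$ therefore contributes $O(I)$ to $\mathbb EQ(T)$.

**(a)** With $k$ changes, iterating (2) gives $Q(T)\le(2K)^{k+1}\log T$. This is $T^{o(1)}$ when $k=o(\log T)$.

For the lower bound, choose an integer $r\ge\max(2,e^{1/a})$ and alternate at the times $r^j$. Apply Theorem 1 with a large fixed $t_0$.

**(b)** By (2), the backlog at the first change is at most $K\log T$. By (3) and induction, the same holds at every change. Then (2) gives $Q(T)\le K(K+1)\log T$.

For the lower bound, apply Theorem 1 with $r=2$, with $\delta/a$ in place of $\delta$, and with $t_0=\lceil a\log T\rceil$.

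**(c)** If the ratios are bounded, then for some $r$ the alternating path is $r$-geometric from every large $t_0$. Theorem 1 applies.

Now suppose that they are unbounded. Almost surely, (2) and (3) hold for all large integers $T$ by the Borel–Cantelli lemma, and $Q(t)\le2It$ for all large $t$. Choose a large $j$ with $t_{j+1}/t_j\ge8KI$. Then (3), with $T=t_{j+1}$, gives $Q(t_{j+1})\le K\log t_{j+1}$.

Every later interval satisfies $t_{l+1}-t_l\ge c\,t_{l+1}\ge K(K+1)\log t_{l+1}$, for a constant $c>0$. By (3) and induction, $Q(t_l)\le K\log t_l$ for all $l>j$. Finally, (2) with $T=\lceil t\rceil$ gives $Q(t)=O(\log t)$.

**(d)** Use the counts $E_i$ and $N_i$ of Section 5.1. Inequality (6) holds under every price, so $\exp(\theta(E_i-S_i))$ is a supermartingale under every policy. With probability at least $1-T^{-2}$, all increments of $E_i-S_i$ on $[0,T]$ are therefore at most $\Xi'=O(\eta^{-1}\log(2IT))$.

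Number the resources in the common order. When $i$ is empty, every customer who needs it is at an earlier resource. Considering the start of each busy period gives

$$\sup_{t\le T}N_i(t)\le\sum_{u<i}\sup_{t\le T}N_u(t)+\Xi'.$$

Hence $\sup_{t\le T}N_i(t)\le2^{i-1}\Xi'$, and $Q(T)\le2^I\Xi'$. **Q.E.D.**
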